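\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PC}{\mathcal{P}(\mathbb{C})}
\newcommand{\eps}{\varepsilon}
\newcommand{\db}{\bar\partial}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sums of coupled random polynomials with independent roots}
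\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $p$ and $q$ be monic polynomials of degree $n$ whose roots are iid samples from compactly supported laws $\mu$ and $\nu$. For independent $p$ and $q$, and $\mu$ not supported on a circle, O'Rourke and Reddy showed that the zeros of $p+q$ have a limiting distribution with logarithmic potential $\max\{U_\mu,U_\nu\}$. We study how far the independence of $p$ from $q$ can be relaxed. We construct $p$ and $q$, each with exactly iid uniform roots in the unit disk, whose sum is divisible by $z^{n-o(n)}$ with probability tending to one. More generally, if $\mu=\nu$ has a positive continuous density on a closed Jordan domain, then couplings depending on $n$ attain precisely the limits $\rho$ with $U_\rho\le U_\mu$. All of these also occur as subsequential limits for a single pair of iid sequences, one a rearrangement of the other. In contrast, if $\mu$ is supported on a circle, the maximum law holds under every coupling, and if $\mu\ne\nu$, no coupling has any other deterministic limit.
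\end{abstract}

\maketitle

\section{Introduction}

Adding two polynomials is a simple operation on coefficients and a complicated one on roots. O'Rourke and Reddy \cite{OR} found that it becomes tractable when the roots are random. Their model contains two kinds of independence: the roots of each summand are independent, and the summands are independent of each other. We keep the first kind and examine the second.

\begin{question}\label{q}
If $p$ and $q$ each have iid roots, but their joint law is arbitrary, which distributions can the zeros of $p+q$ have?
\end{question}

Kraus, Michelen and O'Rourke \cite{KMO} extended \cite{OR} to unequal degrees and more general root laws, still with independent summands. Both papers use independence to rule out cancellation, through an anti-concentration inequality. Cancellation does occur for deterministic polynomials such as $z^n-1$ and $z^n+1$; see \cite[Remark 1.5]{OR}, and see \cite{Sodin} for exceptional values of sequences of rational functions. The roots in that example are placed with perfect regularity, and one might expect the disorder of an iid sample to prevent anything similar. We show that it does on a circle, but that for positive continuous densities on Jordan domains it excludes no limit at all.

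\subsection{Main results}

Write $\PC$ for the compactly supported probability measures on $\C$, $\lambda$ for planar Lebesgue measure, and $U_\mu(z):=\int\log|z-x|\,d\mu(x)$. For $\mu,\nu\in\PC$ put
\[ \mu\vee\nu:=\frac1{2\pi}\Delta\max\{U_\mu,U_\nu\}. \]

\begin{definition}
A \emph{$(\mu,\nu)$-coupling} consists, for each $n\geq 1$, of a random pair
\[ p_n(z)=\prod_{i=1}^n(z-X_{n,i}),\qquad q_n(z)=\prod_{i=1}^n(z-Y_{n,i}), \]
where $X_{n,1},\dots,X_{n,n}$ are iid with law $\mu$ and $Y_{n,1},\dots,Y_{n,n}$ are iid with law $\nu$. Nothing else is assumed about the joint law. The coupling is \emph{nested} if $X_{n,i}=X_i$ and $Y_{n,i}=Y_i$ do not depend on $n$. We denote by $\rho_n$ the empirical probability measure of the zeros of $p_n+q_n$. The \emph{maximum law} is the statement that $\rho_n\to\mu\vee\nu$ weakly in probability.
\end{definition}

For independent $p_n$ and $q_n$, the maximum law holds if $\mu$ is not supported on a circle \cite[Theorem 1.3]{OR}, and also if neither measure is a point mass \cite[Theorem 1.4]{KMO}. Our first result shows how badly it can fail without independence.

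\begin{theorem}\label{thm:disk}
Let $\mu$ be uniform on the unit disk. There are integers $k_n=n-o(n)$ and a $(\mu,\mu)$-coupling such that $z^{k_n}$ divides $p_n+q_n$ with probability tending to one.
\end{theorem}

We can determine all possible limits for the following class of laws.

\begin{assumption}\label{ass}
We have $\mu=f1_\Omega\lambda$, where $\Omega$ is a bounded Jordan domain and $f$ is continuous and strictly positive on $\overline\Omega$.
\end{assumption}

Let $\mathcal B(\mu):=\{\rho\in\PC: U_\rho\le U_\mu\text{ on }\C\}$. This condition is familiar from the theory of quadrature domains \cite{Sakai}. Here it is just the constraint imposed by $|p+q|\le|p|+|q|$.

\begin{theorem}\label{thm:class}
Let $\mu\in\PC$ satisfy Assumption \ref{ass}.
\begin{enumerate}[(i)]
\item A deterministic probability measure $\rho$ is the limit in probability of $\rho_n$ for some $(\mu,\mu)$-coupling if and only if $\rho\in\mathcal B(\mu)$.
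\item There is a nested $(\mu,\mu)$-coupling, with $(Y_i)$ a rearrangement of $(X_i)$, for which the set of limit points of $(\rho_n)$ is almost surely equal to $\mathcal B(\mu)$.
\item If a $(\mu,\mu)$-coupling is nested and $\rho_n$ converges in probability to a deterministic $\rho$, then $\rho=\mu$.
\end{enumerate}
\end{theorem}

Part (ii) is a counterexample in the exact setting of \cite{OR}, with only the independence of the two sequences removed. Part (iii) shows that the dependence on $n$ in (i) and the subsequences in (ii) cannot be avoided.

\begin{example}
Let $\mu$ be uniform on the ellipse $x^2/(1+t)^2+y^2/(1-t)^2<1$, where $z=x+iy$ and $0<t<1$. Let $\rho$ be the semicircle law on $[-2\sqrt t,2\sqrt t]$. Its Cauchy transform $G$ satisfies $z=1/G+tG$. The Cauchy transform of $\mu$ equals $G$ outside the ellipse and $(\bar z-tz)/(1-t^2)$ inside. Hence $U_\mu=U_\rho$ outside, while in the upper half of the ellipse
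\[ \partial_y(U_\mu-U_\rho)=\frac{(1-|G|^{-2})\Im G}{1-t}<0. \]
So $\rho\in\mathcal B(\mu)$: the zeros of a sum of two polynomials with iid uniform roots in an ellipse can converge to the semicircle law.
\end{example}

We now turn to situations in which dependence has little effect. The first is exactly the case excluded from \cite[Theorem 1.3]{OR}.

\begin{theorem}\label{thm:rigid}
Let $\mu,\nu\in\PC$, and consider any $(\mu,\nu)$-coupling.
\begin{enumerate}[(i)]
\item If $\mu$ is supported on a circle, then the maximum law holds.
\item If $\mu\ne\nu$ and $\rho_n$ converges in probability to a deterministic $\rho$, then $\rho=\mu\vee\nu$.
\end{enumerate}
\end{theorem}

Convergence has to be assumed in part (ii), since cancellation can occur with probability close to one.

\begin{proposition}\label{prop:distinct}
For each $\eps\in(0,1)$ there are distinct $\mu,\nu\in\PC$, with $\mu\vee\nu$ atomless, and a $(\mu,\nu)$-coupling such that $\Prob(\rho_n(\{0\})\ge1-\eps)\ge1-\eps$ for all large $n$.
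\end{proposition}

We do not classify the limits for every $\mu=\nu$. Laws carried by general closed curves, for instance, are not treated here.

\subsection{Comparison to free probability theory}

In \cite{OR}, the operation $\mu\vee\nu$ is compared to the free additive convolution, which describes sums of independent unitarily invariant Hermitian matrices. The matrix version of Question \ref{q} is Horn's problem \cite{Fulton}. Indeed, conjugating a deterministic pair of matrices by one Haar unitary makes both of them unitarily invariant and preserves the spectrum of their sum. Our problem offers no such symmetry. Theorem \ref{thm:class}(i) says that, under Assumption \ref{ass}, couplings nevertheless realize every limit available to deterministic polynomials with bounded roots and limiting root distribution $\mu$. Theorem \ref{thm:rigid}(i) and the example $z^n\pm1$ show that this is false on a circle.

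\subsection{Notation}

We write $B(z,r)$ for the open disk and $B(r):=B(0,r)$. A density $\tau$ is identified with the measure $\tau\lambda$. We metrize weak convergence by $d_{BL}$, the supremum of the difference of integrals over $1$-Lipschitz functions bounded by $1$. The total variation distance between the laws of $\xi$ and $\xi'$ is $d_{TV}(\xi,\xi'):=\sup_S|\Prob(\xi\in S)-\Prob(\xi'\in S)|$. We usually drop the index $n$ from the roots, and we set
\[ u_n:=\frac1n\log\Big|\frac{p_n+q_n}2\Big|,\qquad\text{so that}\qquad\rho_n=\frac1{2\pi}\Delta u_n. \]

Suppose countably many sequences of events have probability tending to one, and one more has probability bounded below along a subsequence. By a diagonal argument, we can select outcomes along a subsequence which lie in the last event and eventually lie in each of the others. We call this \emph{choosing realizations}.

\subsection{Overview of the proofs and outline of the paper}

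Our couplings come from an invariance property of a single polynomial. Let $T$ be a polynomial of degree $N$. For $F$ holomorphic near its zeros, let $[F]\in\C^N$ list the values $F^{(k)}(\zeta)$, where $T(\zeta)=0$ and $k$ is less than the multiplicity of $\zeta$. Thus $[F]=0$ exactly when $T$ divides $F$.

\begin{theorem}\label{thm:key}
Let $O\subset\C$ be bounded and open, let $K\subset O$ be compact, and let $\tau$ be a smooth probability density supported in $K$. Suppose $\mu\in\PC$ satisfies $\mu\ge(\alpha\tau+\kappa1_O)\lambda$ for some $\alpha,\kappa>0$. Put $N:=\lfloor\alpha n-n^{2/3}\rfloor$. For each large $n$, let $T$ be a deterministic monic polynomial of degree $N$, with zeros in $K$, such that
\begin{equation}\label{eq:T}
\log|T|\le NU_\tau+N^{3/5}\ \text{ on }O,\qquad\log|T|\ge NU_\tau-N^{3/5}\ \text{ on }O\setminus K.
\end{equation}
Let $p_n$ be monic with $n$ iid roots of law $\mu$. Then for every $\delta>0$ there is a constant $C$ such that
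\[ d_{TV}\big([p_n],[e^hp_n]\big)\le\delta+\frac{C\|h\|_\infty}{\sqrt n} \]
for all $n>C$ and all bounded holomorphic functions $h$ on $O$.
\end{theorem}

Take $h=i\pi$ and a maximal coupling of $[p_n]$ with $-[q_n]$, and then draw each set of roots from its conditional law. This gives a $(\mu,\mu)$-coupling with
\begin{equation}\label{eq:divides}
\Prob(T\text{ divides }p_n+q_n)\longrightarrow1.
\end{equation}

To prove Theorem \ref{thm:key} we build a vector field on root configurations which changes $p_n$ at rate $hp_n$ modulo $T$ and nearly preserves the law of the roots. Roots in a shell around $K$ achieve the first goal approximately, by the law of large numbers. The error is then passed through about $\log\log n$ nested shells containing more and more roots. Each shell makes it exponentially smaller, and the roots in $K$ finally remove it exactly.

A single correction step is a $\db$ form of Hermite's interpolation formula, and the integration by parts is the usual one of Malliavin calculus \cite{Nualart}. The question of which statistics of a point configuration are determined by others is in the spirit of the rigidity and tolerance of Ghosh and Peres \cite{GP}. On a circle, we recover the phase of $p_n(0)$ from power sums by using that a counting function takes integer values; a related mechanism appears in \cite{AGL}.

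Section \ref{sec:key} proves Theorem \ref{thm:key}. Section \ref{sec:main} proves Theorems \ref{thm:disk} and \ref{thm:class} and Proposition \ref{prop:distinct}. Section \ref{sec:rigid} proves Theorem \ref{thm:rigid}. The appendix collects standard potential theory.

\section{Proof of Theorem \ref{thm:key}}\label{sec:key}

\subsection{Preliminary results}

Fix $R\ge1$ with $O\subset B(R)$. In this subsection $N$ is any large integer, and $\ell(z):=\log\max\{|z|,N^{-3}\}$. Call $x\in\C^N$ \emph{regular} for a probability density $\sigma$ if $|x_i-x_j|\ge2N^{-3}$ for $i\ne j$ and
\[ \Big|\sum_{j=1}^N\ell(z-x_j)-NU_\sigma(z)\Big|\le N^{3/5}\qquad\text{for all }z\in B(R). \]
In that case each $z$ has at most one $x_j$ at distance less than $N^{-3}$. So $P(z):=\prod_j(z-x_j)$ satisfies, for $z,x_j\in B(R)$,
\begin{equation}\label{eq:reg}
\begin{gathered}
\min\Big\{1,N^3\min_i|z-x_i|\Big\}\,e^{NU_\sigma(z)-N^{3/5}}\le|P(z)|\le e^{NU_\sigma(z)+N^{3/5}},\\
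|P'(x_j)|\ge e^{NU_\sigma(x_j)-N^{3/5}}.
\end{gathered}
\end{equation}
Distances between configurations are measured in the maximum norm.

\begin{lemma}\label{lem:reg}
Let $N$ be sufficiently large in terms of $R$. Let $\sigma\le N$ be a probability density vanishing outside $B(R)$, and let $X$ be an iid sample of size $N$ from $\sigma$. With probability at least $1-3/N$, every $x$ within distance $2N^{-4}$ of $X$ is regular for $\sigma$.
\end{lemma}

\begin{proof}
Some two points of $X$ are closer than $N^{-2}$ with probability at most $\binom N2\pi N^{-3}\le2/N$. The function $\sum_j(\ell(z-X_j)-\E\ell(z-X_j))$ is $2N^4$-Lipschitz in $z$. For $z\in B(R)$, each summand lies in an interval of length $\log(2RN^3)$. Hoeffding's inequality and a union bound over an $N^{-4}$-net show that this function is bounded by $N^{3/5}/2$ on $B(R)$ with probability at least $1-1/N$. Finally, $0\le\E\ell(z-X_1)-U_\sigma(z)\le\pi N^{-5}/2$, and passing from $X$ to $x$ changes $\sum_j\ell(z-X_j)$ by at most $2$.
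\end{proof}

\subsection{A reduction}

We now split the roots into groups. Constants may depend on $O,K,\tau,\alpha,\kappa$.

Let $N_*$ be a large constant, which will also depend on $\delta$. Starting from $N=\lfloor\alpha n-n^{2/3}\rfloor$, iterate $M\mapsto\lceil M^{2/3}\rceil$ until the result is less than $N_*^2$. Listed in increasing order, the resulting integers satisfy
\[ N_*\le N_1<N_*^2,\qquad N_{l-1}=\lceil N_l^{2/3}\rceil\quad(2\le l\le L),\qquad N_L=N. \]
In particular $N_l\ge N_*^{(4/3)^{l-1}}$. Write $\Lambda_l:=N_l^{3/5}$.

Let $d(z):=\dist(z,K)$, fix $t_0>0$ with $\{d\le2t_0\}\subset O$, and put $t_j:=2^{-j}t_0$. By mollification, choose smooth $\beta_j:\C\to[0,1]$ equal to $1$ on $\{d\le t_{j+1}\}$ and to $0$ on $\{d\ge t_j\}$, with first and second derivatives of size $O(4^j)$. Define
\begin{align*}
\chi_l&:=\beta_{6l},&\Gamma_l&:=\{t_{6l+1}\le d\le t_{6l}\}&&(1\le l\le L),\\
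b_l&:=\beta_{6l+2}-\beta_{6l+4},&S_l&:=\{t_{6l+5}\le d\le t_{6l+2}\}&&(0\le l<L).
\end{align*}
From the outside in, these disjoint shells are ordered $S_0,\Gamma_1,S_1,\dots,S_{L-1},\Gamma_L$. The function $\db\chi_l$ is supported in $\Gamma_l$. The function $b_l$ takes values in $[0,1]$, is supported in $S_l$, and equals $1$ on $\{t_{6l+4}\le d\le t_{6l+3}\}$. This last set contains a disk of radius $t_{6l+5}$ and the support of $\nabla\beta_{6l+3}$. For $0\le l<L$ put
\[ \tau_l:=\frac{b_l}{\int b_l\,d\lambda},\qquad\alpha_l:=\kappa\int b_l\,d\lambda. \]
For $1\le l<L$ let $w_l:=c_l\beta_{6l+3}$, where $c_l>0$ is the largest constant for which $|\Delta w_l|\le2\pi\tau_l$. Then $\sigma_l:=\tau_l-\Delta w_l/2\pi$ is a probability density supported in $S_l$, with $\sigma_l\le2\tau_l$ and $U_{\sigma_l}=U_{\tau_l}-w_l$. Note that $w_l=0$ on $\Gamma_l$ and $w_l=c_l$ on $\Gamma_{l+1}$. For the last group set
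\[ \tau_L:=\tau,\quad\alpha_L:=\alpha,\quad S_L:=K,\quad w_L:=0,\quad T_L:=T. \]

There is a constant $A$, independent of $n$ and $N_*$, such that for $l\ge1$ each of
\[ 2\|\tau_l\|_\infty,\quad\|\nabla\tau_l\|_{L^1},\quad\|\db\chi_{l+1}\|_{L^1},\quad1/c_l,\quad1/\alpha_l,\quad1/t_{6l+7} \]
is at most $A^l$ whenever it is defined. We take $N_*$ so large that
\begin{equation}\label{eq:A}
A^l\le N_l^{1/100}\quad(1\le l\le L),\qquad\sum_{l=1}^L\frac3{N_l}\le\frac\delta2.
\end{equation}
For $1\le l<L$, Lemma \ref{lem:reg} provides a deterministic monic polynomial $T_l$ of degree $N_l$ whose zeros lie in $S_l$ and are regular for $\sigma_l$. By \eqref{eq:reg} and \eqref{eq:T}, for all $1\le l\le L$,
\begin{equation}\label{eq:Tl}
\log|T_l|\le N_l(U_{\tau_l}-w_l)+\Lambda_l\ \text{ on }O,\qquad\log|T_l|\ge N_lU_{\tau_l}-\Lambda_l\ \text{ on }\Gamma_l.
\end{equation}

Since $\mu\ge\sum_{l=0}^L\alpha_l\tau_l\lambda$, we can generate each root by first giving it the label $l$ with probability $\alpha_l$ and then drawing it from $\tau_l$. Unlabeled roots are drawn from what remains of $\mu$. Put $N_0:=\lfloor\alpha_0n/2\rfloor$. For $1\le l<L$ we have $\alpha_ln\ge n^{99/100}$ and $N_l\le n^{2/3}+1$. So, by Chebyshev's inequality, with probability $1-o(1)$ every label $0\le l\le L$ occurs at least $N_l$ times.

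On this event let $I_l$ consist of the first $N_l$ indices with label $l$. Condition on the labels and on all roots with index outside $\bigcup_lI_l$. The remaining roots $x=(x_j)$ have the smooth, compactly supported joint density
\[ \mathbf f(x):=\prod_{l=0}^L\prod_{j\in I_l}\tau_l(x_j). \]
Write $p$ for $p_n$ as a function of $x$. It suffices to prove that under this law
\begin{equation}\label{eq:goal}
d_{TV}([p],[e^hp])\le\frac\delta2+\frac{C\|h\|_\infty}{\sqrt{N_0}},
\end{equation}
with $C$ independent of the conditioning.

\subsection{The vector field}

For $l\ge1$ let $\mathcal G_l$ be the set of $y\in S_l^{I_l}$ such that every configuration within distance $2N_l^{-4}$ of $y$ is regular for $\tau_l$. We work on the open set
\[ \mathcal N:=\{x:\dist(x_{I_l},\mathcal G_l)<2N_l^{-4}\text{ for }1\le l\le L\}. \]
There $P_l(z):=\prod_{j\in I_l}(z-x_j)$ satisfies \eqref{eq:reg}. Its roots lie in $O$. They are at distance at least $t_{6l+7}\ge A^{-l}$ from $\Gamma_l$ and, if $l<L$, from $\supp\chi_{l+1}$.

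We define velocities $V_j(x)\in\C$ group by group, together with the errors
\[ E_l(z):=h(z)+\sum_{j\in I_0\cup\dots\cup I_l}\frac{V_j}{z-x_j}. \]
The density $\tau_0$ is a positive constant on the support of $\db\beta_3$. Hence $v:=-h\,\db\beta_3/(\pi\tau_0)$, extended by zero, is smooth. Set
\[ V_j:=v(x_j)/N_0\qquad(j\in I_0). \]
For $1\le l\le L$ the function $E_{l-1}$ is holomorphic near $\supp\chi_l$, and we set
\[ H_l(z):=\frac1\pi\int_{\Gamma_l}\frac{P_l(\zeta)}{T_l(\zeta)}\,\frac{E_{l-1}(\zeta)\,\db\chi_l(\zeta)}{z-\zeta}\,d\lambda(\zeta),\qquad V_j:=\frac{T_l(x_j)}{P_l'(x_j)}H_l(x_j)\quad(j\in I_l). \]
The field $V=(V_j)$ is smooth on $\mathcal N$. For $j\in I_l$ with $l\ge1$, the component $V_j$ is holomorphic in $x_j$, because $E_{l-1}$ does not depend on $x_{I_l}$.

\begin{lemma}\label{lem:exact}
For $1\le l\le L$ we have $P_lE_l=T_lH_l$ on $\{d<t_{6l+1}\}$. Consequently the derivative $D_Vp$ of $p$ along $V$ satisfies $[hp-D_Vp]=0$.
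\end{lemma}

\begin{proof}
The rational function $Q:=T_l/P_l$ has simple poles and is bounded at infinity. For $\zeta\in\Gamma_l$, partial fractions in $z$ give
\[ \frac{Q(z)}{z-\zeta}=\frac{Q(\zeta)}{z-\zeta}+\sum_{j\in I_l}\frac{T_l(x_j)}{P_l'(x_j)}\,\frac1{(x_j-\zeta)(z-x_j)}. \]
Multiply by $E_{l-1}(\zeta)\db\chi_l(\zeta)/(\pi Q(\zeta))$ and integrate in $\zeta$. The Cauchy--Pompeiu formula for $\chi_lE_{l-1}$ yields
\[ Q(z)H_l(z)=\chi_l(z)E_{l-1}(z)+\sum_{j\in I_l}\frac{V_j}{z-x_j}, \]
which is the first claim. Since $D_Vp=-p\sum_jV_j/(z-x_j)$, we obtain $hp-D_Vp=pE_L=(p/P_L)\,TH_L$ near $K$. Both $p/P_L$ and $H_L$ are holomorphic there.
\end{proof}

For $0\le l<L$ let $e_l:=\int|E_l\,\db\chi_{l+1}|\,d\lambda$. Note that $e_0$ depends only on $x_{I_0}$. Put $\eps_0:=1$ and $\eps_l:=\exp(-N_l^{19/20})$ for $l\geq1$.

\begin{lemma}\label{lem:small}
We have $\E e_0=O(\|h\|_\infty/\sqrt{N_0})$. If $N_*$ is large enough, then on $\mathcal N$
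\[ |V_j|\le A^le^{4\Lambda_l}\eps_{l-1}e_0\qquad(j\in I_l,\ 1\le l\le L). \]
\end{lemma}

\begin{proof}
For $z\in\Gamma_1$, the Cauchy--Pompeiu formula for $h\beta_3$ gives
\[ \int\frac{v(\zeta)\tau_0(\zeta)}{z-\zeta}\,d\lambda(\zeta)=-h(z). \]
So $E_0(z)$ is an average of $N_0$ iid centered variables of size $O(\|h\|_\infty)$. This proves the first claim.

By \eqref{eq:reg} and \eqref{eq:Tl}, $|P_l/T_l|\le e^{2\Lambda_l}$ on $\Gamma_l$. Hence $|H_l|\le A^le^{2\Lambda_l}e_{l-1}$ at the roots of $P_l$ and, if $l<L$, on $\Gamma_{l+1}$. The same two displays give $|T_l(x_j)/P_l'(x_j)|\le e^{2\Lambda_l}$, since $w_l\ge0$. Therefore
\[ |V_j|\le A^le^{4\Lambda_l}e_{l-1}\qquad(j\in I_l). \]
For $1\le l<L$ they also give $|T_l/P_l|\le e^{2\Lambda_l-c_lN_l}$ on $\Gamma_{l+1}$. Since $c_lN_l\ge N_l^{99/100}$ by \eqref{eq:A}, Lemma \ref{lem:exact} implies
\[ e_l\le A^{2l}e^{4\Lambda_l-c_lN_l}e_{l-1}\le\eps_le_{l-1}. \]
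Thus $e_l\le\eps_le_0$ for all $l<L$, and the second claim follows.
\end{proof}

\subsection{Proof of \eqref{eq:goal}}

Define the Lipschitz cutoff
\[ \psi(x):=\prod_{l=1}^L\max\{0,\,1-N_l^4\dist(x_{I_l},\mathcal G_l)\}. \]
It is supported in $\mathcal N$, so $\mathbf f\psi V$ is a compactly supported Lipschitz vector field. Lemma \ref{lem:reg} and \eqref{eq:A} give $\E(1-\psi)\le\delta/2$.

Let $\varphi:\C^N\to[0,1]$ be smooth. By Lemma \ref{lem:exact}, $\partial_s[e^{sh}p]=D_V[e^{sh}p]$ on $\mathcal N$ for real $s$. Integration by parts gives
\[ \frac d{ds}\E\big(\psi\,\varphi([e^{sh}p])\big)=\int\mathbf f\psi\,D_V\big(\varphi([e^{sh}p])\big)=-\int\varphi([e^{sh}p])\dv(\mathbf f\psi V). \]
Integrating over $s\in[0,1]$ and taking the supremum over $\varphi$, we find
\begin{equation}\label{eq:ibp}
d_{TV}([p],[e^hp])\le\frac\delta2+\int|\dv(\mathbf f\psi V)|.
\end{equation}

The cutoff does not depend on $x_{I_0}$. So the coordinates in $I_0$ contribute
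\[ \mathbf f\psi\cdot\frac1{N_0}\sum_{j\in I_0}\frac{\dv(\tau_0v)}{\tau_0}(x_j) \]
to the divergence. The summands are iid and centered, and they are $O(\|h\|_\infty)$ by Cauchy's estimate for $h'$. The $L^1$ norm of this contribution is therefore $O(\|h\|_\infty/\sqrt{N_0})$.

For $j\in I_l$ with $l\ge1$, the coordinate $x_j$ contributes
\[ 2\mathbf f\psi\Re\frac{\partial V_j}{\partial x_j}+\mathbf f\,\nabla_j\psi\cdot V_j+\psi\,\nabla_j\mathbf f\cdot V_j. \]
Starting in $\supp\psi$, we can move $x_j$ by any amount less than $N_l^{-4}$ without leaving $\mathcal N$. By Cauchy's estimate, $|\partial V_j/\partial x_j|$ is at most $N_l^4$ times the bound in Lemma \ref{lem:small}. Also $|\nabla_j\psi|\le N_l^4$ and $\|\nabla\tau_l\|_{L^1}\le A^l$. So the contribution of the whole group $I_l$ has $L^1$ norm at most
\[ N_l(3N_l^4+A^l)A^le^{4\Lambda_l}\eps_{l-1}\,\E e_0\le e^{5\Lambda_l}\eps_{l-1}\,\E e_0. \]
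For $l=1$ the factor in front of $\E e_0$ is at most $\exp(5N_*^{6/5})$. For $l\ge2$ we have $\Lambda_l\le N_{l-1}^{9/10}$, so the factor is at most $1/N_{l-1}$ when $N_*$ is large. The sum of these factors is thus bounded independently of $n$. Together with \eqref{eq:ibp} and the bound on $\E e_0$, this proves \eqref{eq:goal} and Theorem \ref{thm:key}. \qed

\section{Proof of the results on cancellation}\label{sec:main}

\subsection{Proof of Theorem \ref{thm:disk}}

Let $O=B(1)$ and $0<\alpha<1$. Choose a smooth radial probability density $\tau$, supported in a closed disk $K\subset O$ centered at the origin, with $\alpha\|\tau\|_\infty<1/\pi$. Then $U_\tau(z)\ge\log|z|$, with equality outside $K$. Hence $T=z^N$ satisfies \eqref{eq:T}, and \eqref{eq:divides} holds. Letting $\alpha$ tend to $1$ sufficiently slowly with $n$ proves the theorem. \qed

\begin{remark}
The argument is local. If $\mu\in\PC$ dominates a positive multiple of $\lambda$ on some disk, apply it with small $\alpha$ on a smaller disk whose center is not an atom of $\mu$. The maximum law fails for the resulting $(\mu,\mu)$-coupling. Also, the choices $h=2\pi ik/m$ for $1\le k<m$ give the analogue of \eqref{eq:divides}, and hence of Theorem \ref{thm:disk}, for any fixed number $m\ge2$ of summands.
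\end{remark}

\subsection{Proof of Theorem \ref{thm:class}(i)}

Suppose that deterministic $p_n,q_n$ have roots in $\overline\Omega$ with limiting distribution $\mu$. By Lemma \ref{lem:pot}, each limit point $u$ of $(u_n)$ satisfies $u\le U_\mu$, with equality outside $\overline\Omega$. So each limit point $\rho$ of $(\rho_n)$ has compact support and satisfies $U_\rho\le U_\mu$. Choosing realizations proves necessity. For sufficiency we need an approximation lemma.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass}, every $\rho\in\mathcal B(\mu)$ is a weak limit of probability measures $\mu-\frac1{2\pi}(\Delta\tilde w)\lambda$, where $\tilde w\in C_c^\infty(\Omega)$ is nonnegative and $\Delta\tilde w<2\pi f$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
The potential $U_\mu$ is continuous, so $w:=U_\mu-U_\rho\ge0$ is lower semicontinuous. It vanishes outside $\overline\Omega$ by Lemma \ref{lem:pot}(c). It therefore vanishes on $\partial\Omega$, which is also the boundary of the exterior. Extend $f$ to a nonnegative continuous function with compact support, and let $\omega$ be its modulus of continuity. Put
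\[ w_\eps(z):=\min_{|y|\le\eps}w(z+y). \]
This function is lower semicontinuous and vanishes within distance $\eps$ of $\C\setminus\Omega$. As $\eps\downarrow0$ it increases to $w$, and hence converges to $w$ in $L^1$.

Let $\Phi:=U_f+\frac\pi2\omega(\eps)|z|^2$. Since $\Delta w\le2\pi f$, each $w(\cdot+y)-\Phi$ with $|y|\le\eps$ is superharmonic. Their minimum $w_\eps-\Phi$ inherits the super-mean-value inequality, so $\Delta w_\eps\le2\pi(f+\omega(\eps))$. Convolve $w_\eps$ with a smooth probability density supported in $B(\eps/2)$. The result lies in $C_c^\infty(\Omega)$ and has Laplacian at most $2\pi(f+2\omega(\eps))$. Multiply it by $m/(m+2\omega(\eps)+\eps)$, where $m:=\min_{\overline\Omega}f$, and call the product $\tilde w$. Then $\Delta\tilde w<2\pi f$ on $\overline\Omega$, and $\tilde w\to w$ in $L^1$. The probability measures in the statement thus converge to $\rho$ as distributions, and so weakly.
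\end{proof}

By a diagonal argument, it suffices to treat $\rho=\mu-\frac1{2\pi}(\Delta\tilde w)\lambda$ with $\tilde w$ as in the lemma. Given $\eps\in(0,1)$, choose $f_0\in C_c^\infty(\Omega)$ with
\[ \max\{0,\Delta\tilde w/2\pi\}\le f_0<f\ \text{ on }\overline\Omega,\qquad\alpha:=\int f_0\,d\lambda\ge1-\eps. \]
For instance, multiply a smooth function slightly below $f$ by a cutoff which equals $1$ on $\supp\tilde w$ and on most of $\Omega$. Put $\tau:=f_0/\alpha$ and $\sigma:=\tau-\Delta\tilde w/(2\pi\alpha)$. These are probability densities, and
\[ U_\sigma=U_\tau-\tilde w/\alpha,\qquad\rho=\alpha\sigma\lambda+(f-f_0)1_\Omega\lambda. \]

Take $O=\Omega$, $\kappa=\min_{\overline\Omega}(f-f_0)$, and a compact $K\subset\Omega$ whose interior contains the supports of $f_0$ and $\tilde w$. By Lemma \ref{lem:reg} and the law of large numbers, we can choose $T$ with zeros in $\supp\sigma$ which are regular for $\sigma$ and have limiting distribution $\sigma$. Then \eqref{eq:reg} implies \eqref{eq:T}, so there is a coupling satisfying \eqref{eq:divides}. When $T$ divides $p_n+q_n$, the measure $\rho_n$ is the sum of a deterministic measure converging to $\alpha\sigma\lambda$ and a measure of mass $1-\alpha+o(1)$. Hence $d_{BL}(\rho_n,\rho)\le3\eps$ with probability tending to one. Letting $\eps$ tend to $0$ slowly completes the proof. \qed

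\subsection{Proof of Theorem \ref{thm:class}(ii)}

Choose a sequence $\rho^{(k)}\in\mathcal B(\mu)$ which has every element of $\mathcal B(\mu)$ as a limit point. We build $(X_i)$ and $(Y_i)$ from independent blocks. In each block the two sequences list the same points, in possibly different orders.

Suppose the first $k-1$ blocks have total length $s$. By part (i), there are $n>ks$ and coupled iid samples $x,y$ of size $n$ for which the zero measure of the corresponding sum is within $1/k$ of $\rho^{(k)}$ with probability at least $1-2^{-k}$. This measure is a uniformly continuous function of $(x,y)\in\overline\Omega^{2n}$. We can therefore partition $\overline\Omega$ into finitely many Borel cells so that moving all the points within their cells changes it by at most $1/k$. Call the list of cells occupied by an $n$-tuple its \emph{pattern}.

Let $Z=(Z_1,\dots,Z_M)$ be an iid sample from $\mu$, independent of $(x,y)$. Given $Z$, consider the pattern of $(Z_{\pi(1)},\dots,Z_{\pi(n)})$ for a uniform permutation $\pi$ of $\{1,\dots,M\}$. By the law of large numbers, its conditional law converges almost surely, as $M\to\infty$, to the law of the pattern of $x$. Take $M$ large and apply a maximal coupling on the finite set of patterns, conditionally on $Z$. We obtain $\pi$ which is uniform given $Z$, and for which the two patterns agree with probability at least $1-2^{-k}$. Construct $\pi'$ from $y$ in the same way.

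Let the $k$th blocks be $(Z_{\pi(i)})_{i\le M}$ and $(Z_{\pi'(i)})_{i\le M}$. Each is exactly iid with law $\mu$, since each permutation is separately independent of $Z$. The first $s$ roots give a common factor of $p_{s+n}$ and $q_{s+n}$. So $d_{BL}(\rho_{s+n},\rho^{(k)})\le4/k$ with probability at least $1-3\cdot2^{-k}$. By the Borel--Cantelli lemma, almost surely every element of $\mathcal B(\mu)$ is a limit point of $(\rho_n)$. The strong law and the necessity argument in part (i) show that there are no others. \qed

\subsection{Proof of Theorem \ref{thm:class}(iii)}

By part (i), $w:=U_\mu-U_\rho$ is nonnegative. Suppose that the open set $G:=\{w>0\}\subset\Omega$ is nonempty. Let $D\subset G$ be a closed disk, and choose $c>0$ with $w\ge3c$ on $D$. By Lemma \ref{lem:pot}(a) and \eqref{eq:hartogs}, with probability tending to one,
\[ |p_n+q_n|\le e^{n(U_\mu-2c)}\quad\text{on }D. \]
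With probability tending to one, both sets of roots are also regular for $\mu$. Evaluate the last bound at a root of $p_n$ and apply \eqref{eq:reg} to $q_n$. It follows that each $X_i\in D$ with $i\le n$ is within $e^{-cn}$ of a partner $Y_j$ with $j\le n$. By separation, distinct $X_i$ have distinct partners.

The same holds with $n^2$ in place of $n$. The points $Y_1,\dots,Y_{n^2}$ are $n^{-6}$-separated, so the two partners of such an $X_i$ coincide. Hence in fact $|X_i-Y_j|\le e^{-cn^2}$.

Choose realizations with these properties and with $u_n\to U_\rho$. Form $\tilde q_n$ from $q_n$ by replacing each partner $Y_j$ by its $X_i$. Then $|\tilde q_n-q_n|\le e^{-cn^2+O(n)}$ on compact sets. So $\frac1n\log|(p_n+\tilde q_n)/2|\to U_\rho$ locally in measure, and by compactness in $L^1_{\rm loc}$. Since $p_n+\tilde q_n$ vanishes at all roots of $p_n$ in $D$, we conclude that $\rho\ge\mu$ in the interior of $D$. Thus $w$ is superharmonic in $G$.

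Take a disk $B(z_1,r)\subset G$ with a boundary point $z_0\notin G$. The minimum principle gives $w(z)\ge c'\log(r/|z-z_1|)$ for $r/2<|z-z_1|<r$, with $c'>0$. As $w\geq0$ everywhere, the mean of $w$ over $|z-z_0|=s$ is at least a positive multiple of $s$ for small $s$. But $w-\frac\pi2\|f\|_\infty|z-z_0|^2$ is superharmonic on $\C$ and $w(z_0)=0$, so that mean is $O(s^2)$. This contradiction shows that $w=0$. \qed

\subsection{Proof of Proposition \ref{prop:distinct}}

Let $\mu_0$ be uniform on $B(1)$, and let $\omega_r$ be uniform on the circle $|z|=r$. For $0<s<1/4$ put
\[ \mu:=(1-s)\mu_0+s\omega_4,\qquad\nu:=(1-s)\mu_0+s\,\frac{\omega_2+\omega_8}2. \]
Both potentials are continuous, so $\mu\vee\nu$ has no atoms.

Let $n'$ be binomial with parameters $n$ and $s$. Given $n'$, let $a,b,P$ be independent monic polynomials of degrees $n',n',n-n'$, with iid roots of laws $\omega_4$, $(\omega_2+\omega_8)/2$, $\mu_0$ respectively. On $B(1)$ write $-a/b=e^h$ with $\Im h(0)\in(-\pi,\pi]$. Given $n'$, the variable $\Re h(0)$ is centered with standard deviation $\sqrt{n'}\log2$. For $k\ge1$, the $k$th Taylor coefficient of $h$ is a sum of $2n'$ independent centered terms bounded by $2^{-k}/k$. Hence $\E\|h\|_\infty\le\pi+3\sqrt{sn}$.

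Apply Theorem \ref{thm:key} to $P$, conditionally on $(a,b)$, with the choices in the proof of Theorem \ref{thm:disk} and with $\alpha=1-\eps/3$ and $\delta=\eps/3$. The constant $C$ does not depend on $s$. Since $n-n'\ge n/2$ with probability tending to one,
\[ d_{TV}\big((a,b,[e^hP]),(a,b,[P])\big)\le\eps/3+3C\sqrt{2s}+o(1). \]
For small $s$ and large $n$ this is less than $\eps/2$. Couple two copies $(a,b,P)$ and $(\tilde a,\tilde b,\tilde P)$ so that $(a,b,[e^hP])=(\tilde a,\tilde b,[\tilde P])$ with probability at least $1-\eps/2$. Set $p_n:=aP$ and $q_n:=\tilde b\tilde P$. Listed in random order, their roots are iid with laws $\mu$ and $\nu$. On the event of agreement, $[q_n]=[be^hP]=-[p_n]$, so $p_n+q_n$ vanishes at the origin to order at least $\alpha(n-n')-o(n)$. For $s<\eps/3$ this exceeds $(1-\eps)n$ with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

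\subsection{Recovering the phase on a circle}

For an integer $a\ge1$, let $J$ be the Jackson kernel: the multiple of $(\sin(mt/2)/\sin(t/2))^4$ with mean $1$, where $m=\lfloor a/2\rfloor+1$. It is an even, nonnegative trigonometric polynomial of degree at most $a$, and $J(t)=O(a(1+a|t|)^{-4})$ on $[-\pi,\pi]$. Define
\[ g(t):=\exp\Big(i\int_{-\pi}^tJ(s)\,ds\Big)=-e^{it}e^{iS(t)}. \]
Here $S(t)=\sum_{1\le|k|\le a}s_ke^{ikt}$ is real and $|s_k|\le1/|k|$. The function $g$ is $2\pi$-periodic, $g(-t)=\overline{g(t)}$, and
\begin{equation}\label{eq:g}
|g(t)-1|=O\big((1+a|t|)^{-3}\big)\qquad(|t|\le\pi).
\end{equation}
For $p(z)=\prod_{j=1}^n(z-e^{i\theta_j})$ put
\begin{equation}\label{eq:Psi}
\Psi_a(p):=\frac1{2\pi}\int_{-\pi}^\pi\prod_{j=1}^ng(\theta_j-t)\,dt=\frac{p(0)}{2\pi}\int_{-\pi}^\pi\exp\Big(-int+i\sum_{j=1}^nS(\theta_j-t)\Big)dt.
\end{equation}
The last integral depends only on $n$ and the first $a$ power sums of the roots.

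\begin{lemma}\label{lem:phase}
Let $p_n$ have iid roots with any fixed law $\mu$ on the unit circle, and let $a=\lceil\eps n\rceil$ with $\eps>0$ fixed. There is $c>0$ such that $\Prob(\Re\Psi_a(p_n)\ge c)\to1$.
\end{lemma}

\begin{proof}
By \eqref{eq:g}, changing one root changes $\Psi_a$ by $O(1/a)$. The Efron--Stein inequality bounds the variance by $O(n/a^2)=o(1)$. Regarding $\mu$ as a law of angles, we have
\[ \E\Psi_a(p_n)=\frac1{2\pi}\int_{-\pi}^\pi(1+\gamma(t))^n\,dt,\qquad\gamma(t):=\int(g(\theta-t)-1)\,d\mu(\theta). \]
By the symmetry of $g$ and \eqref{eq:g}, the number $\kappa_a:=a\int_{-\pi}^\pi(1-g)\,dt$ is real and lies in $[0,C_0]$ for an absolute constant $C_0$.

Let $f\,d\theta$ be the absolutely continuous part of $\mu$. For almost every $t$, the total variation of $\mu-f(t)\,d\theta$ on $[t-r,t+r]$ is $o(r)$ as $r\to0$. At such $t$, summing \eqref{eq:g} over dyadic intervals gives $a\gamma(t)=-\kappa_af(t)+o(1)$. Hence
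\[ (1+\gamma(t))^n=e^{-\kappa_af(t)/\eps}+o(1). \]
Since $|1+\gamma|\le1$, Fatou's lemma gives
\[ \liminf_{n\to\infty}\Re\E\Psi_a(p_n)\ge\frac1{2\pi}\int_{-\pi}^\pi e^{-C_0f(t)/\eps}\,dt>0.\qedhere \]
\end{proof}

\begin{remark}
For the uniform law on the unit circle, $\E\Psi_a=(1-\kappa_a/(2\pi a))^n$. If $a=\lceil Cn/\log n\rceil$ with $C$ large, this is at least $n^{-1/4}$, while the standard deviation is $O(n^{-1/2}\log n)$. If $z^{a+1}$ divides $p_n+q_n$, then $\Psi_a(p_n)=-\Psi_a(q_n)$ by \eqref{eq:Psi}. So, under every coupling of this law with itself, the sum vanishes at the origin to order $O(n/\log n)$ with probability tending to one. This contrasts with the order $n-o(n)$ in Theorem \ref{thm:disk}.
\end{remark}

\begin{lemma}\label{lem:nocancel}
Suppose $\mu$ is supported on a circle. Let $W$ be a bounded component of $\C\setminus(\supp\mu\cup\supp\nu)$ on which $U_\mu=U_\nu$. There is a closed disk $D_W\subset W$ such that, for every coupling and every $\eps>0$, the event
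\begin{equation}\label{eq:cancel}
\max_{D_W}|1+q_n/p_n|\le e^{-\eps n}
\end{equation}
has probability tending to zero.
\end{lemma}

\begin{proof}
Suppose $D_W$ has center $z_0$ and radius $s$. On \eqref{eq:cancel}, for large $n$, the principal logarithm of $-q_n/p_n$ is holomorphic and bounded by $2e^{-\eps n}$ on $D_W$. Cauchy's estimate gives
\begin{equation}\label{eq:power}
\frac1k\Big|\sum_{i=1}^n(X_i-z_0)^{-k}-\sum_{i=1}^n(Y_i-z_0)^{-k}\Big|\le2s^{-k}e^{-\eps n}\qquad(k\ge1).
\end{equation}

\emph{Case 1: $\partial W\subset\supp\mu$.} Then $W$ is the disk bounded by the circle. After an affine change of variable, $W=B(1)$. Since $\nu(W)=0$ and $U_\nu(0)=U_\mu(0)=0$, the law $\nu$ is also supported on the unit circle. Take $z_0=0$, $s=1/2$ and $a=\lceil\eps n\rceil$. On \eqref{eq:cancel} we have $q_n(0)/p_n(0)=-1+O(e^{-\eps n})$. Inserting this, \eqref{eq:power} and its complex conjugate into \eqref{eq:Psi} gives
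\[ \Psi_a(p_n)+\Psi_a(q_n)=O(2^ae^{-\eps n})=o(1). \]
By Lemma \ref{lem:phase}, applied to each polynomial separately, this has probability tending to zero.

\emph{Case 2: there is $y\in\partial W\setminus\supp\mu$.} Then $y\in\supp\nu$. Choose $z_0\in W$ with $|z_0-y|<r:=\dist(z_0,\supp\mu)$, and let $D_W\subset W$ be a closed disk centered at $z_0$. The function $\xi_k(x):=(r/(x-z_0))^k$ is bounded on $\supp\nu$, and bounded by $1$ on $\supp\mu$. It has the same mean under both laws, because $U_\mu=U_\nu$ near $z_0$. Its variance under $\nu$ tends to infinity with $k$, because $\nu$ charges every neighborhood of $y$.

Center the sums $\sum_i\xi_k(X_i)$ and $\sum_i\xi_k(Y_i)$ and divide them by $\sqrt n$. The first has second moment at most $1$. The second converges in law to a centered planar Gaussian $G_k$, and $\E|G_k|^2\to\infty$. By \eqref{eq:power}, they differ by $o(1)$ on \eqref{eq:cancel}. So for all $k$ and $M>0$, the upper limit of the probability of \eqref{eq:cancel} is at most $M^{-2}+\Prob(|G_k|\le M+1)$. Let $k\to\infty$ and then $M\to\infty$.
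\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}(i)}

Suppose the maximum law fails. There are at most countably many components $W$ as in Lemma \ref{lem:nocancel}. We can therefore choose realizations such that the roots lie in the respective supports and have limiting distributions $\mu$ and $\nu$, the measures $\rho_n$ stay away from $\mu\vee\nu$, and \eqref{eq:cancel} eventually fails for each such $W$ and each rational $\eps>0$.

Pass to a limit $u\neq\max\{U_\mu,U_\nu\}$ of $u_n$. Since $\lambda(\supp\mu)=0$, Lemma \ref{lem:pot}(b) shows that the open set
\[ G:=\{z\notin\supp\mu:u(z)<U_\mu(z)\} \]
is nonempty. Off $\supp\mu$ we have $\frac1n\log|p_n|\to U_\mu$ locally uniformly. By \eqref{eq:hartogs}, $q_n/p_n\to-1$ exponentially fast on each compact subset of $G$. In particular, $q_n$ eventually has no roots in such a subset. So $G$ is disjoint from $\supp\nu$, and $U_\nu=U_\mu$ on $G$.

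Let $W$ be a component of $\C\setminus(\supp\mu\cup\supp\nu)$ which meets $G$. The two potentials are harmonic on $W$, so they agree on all of $W$. The function $u-U_\mu$ is subharmonic and nonpositive on $W$, and it is not identically zero. By the maximum principle, $W\subset G$. By Lemma \ref{lem:pot}(c), $W$ is bounded. Thus \eqref{eq:cancel} holds on $D_W$ for some rational $\eps>0$ and all large $n$ in our subsequence, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:rigid}(ii)}

Suppose $\rho\ne\mu\vee\nu$. We show that $\eta:=\mu-\nu$ vanishes. By Lemma \ref{lem:pot}, $u_n$ converges in probability in $L^1_{\rm loc}$ to a deterministic $u$, and $u<U_\mu=U_\nu$ on a bounded set $\mathcal E$ of positive area. Pass to a subsequence and remove a null set from $\mathcal E$. We may then assume that, for each $z\in\mathcal E$, $u_n(z)\to u(z)$ in probability and $\log|z-\cdot|\in L^2(\mu+\nu)$.

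For $z\in\mathcal E$, the law of large numbers for $\log|p_n(z)|$ now gives $q_n(z)/p_n(z)\to-1$ in probability. In particular $\log|p_n(z)|-\log|q_n(z)|\to0$ in probability. Apply the central limit theorem to each polynomial at two points of $\mathcal E$. The limiting Gaussian vectors must have the same covariance. The means $U_\mu$ and $U_\nu$ agree on $\mathcal E$ as well, so
\begin{equation}\label{eq:cov}
U_\eta(z)=0,\qquad\int\log|z-x|\log|z'-x|\,d\eta(x)=0\qquad(z,z'\in\mathcal E).
\end{equation}

We finish with a classical device from rational approximation (compare \cite[Chapter II]{Gamelin}). For $\phi\in L^\infty(\mathcal E)$ let
\[ F_\phi(x):=\int_{\mathcal E}\frac{\phi(z)}{z-x}\,d\lambda(z). \]
These functions are bounded and continuous, and they separate points. They form an algebra $\mathcal F$, since partial fractions give $F_\phi F_\psi=F_{\phi F_\psi+\psi F_\phi}$.

Let $\gamma$ be a finite complex measure with compact support such that $U_\gamma=0$ almost everywhere on $\mathcal E$. We have $U_\gamma\in W^{1,1}_{\rm loc}$, and the gradient of such a function vanishes almost everywhere on each level set \cite[Lemma 7.7]{GT}. So $\int(z-x)^{-1}d\gamma(x)$ and $\int(\bar z-\bar x)^{-1}d\gamma(x)$ vanish for almost every $z\in\mathcal E$. By Fubini's theorem,
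\begin{equation}\label{eq:ann}
\int F\,d\gamma=\int\overline F\,d\gamma=0\qquad(F\in\mathcal F).
\end{equation}

By \eqref{eq:cov}, this applies to $\gamma=\eta$, and to $\gamma=\log|z'-\cdot|\,\eta$ for every $z'\in\mathcal E$. The latter choice shows that $U_{F\eta}=0$ on $\mathcal E$ for each $F\in\mathcal F$. So \eqref{eq:ann} also applies to $\gamma=F\eta$. Hence $\eta$ annihilates $1$, $F_1$, $\overline{F_2}$ and $F_1\overline{F_2}$ for all $F_1,F_2\in\mathcal F$. These functions span a self-adjoint algebra which contains the constants and separates points. By the Stone--Weierstrass theorem, $\eta=0$. \qed

\appendix

\section{Deterministic tools}

We use two standard facts \cite[Theorem 4.1.9]{Hormander}. A sequence of subharmonic functions on $\C$ which is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. If $u_n\to u$ in this sense, $D$ is compact and $g$ is continuous on $D$, then
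\begin{equation}\label{eq:hartogs}
\limsup_{n\to\infty}\,\sup_D(u_n-g)\le\sup_D(u-g).
\end{equation}
For the other basic properties of subharmonic functions we refer to \cite{Ransford}.

Let $m(u,r)$ be the mean of $u$ over $|z|=r$. Let $\mathcal U_R$ be the set of subharmonic $u$ on $\C$ such that $u(z)\le\log(|z|+R)$ for all $z$ and $m(u,r)\ge\log r$ for all $r>0$. It contains $U_\mu$ whenever $\mu\in\PC$ is supported in $B(R)$.

\begin{lemma}\label{lem:pot}
Let $\mu,\nu\in\PC$ be supported in $B(R)$.
\begin{enumerate}[(a)]
\item The set $\mathcal U_R$ is compact in $L^1_{\rm loc}$, and $u\mapsto\frac1{2\pi}\Delta u$ is a homeomorphism onto a set of probability measures with the weak topology. If $\rho=\frac1{2\pi}\Delta u$ has compact support, then $u=U_\rho$.
\item Let $p_n,q_n$ be monic of degree $n$, with roots in $B(R)$ whose empirical measures converge to $\mu,\nu$ along a subsequence. Then $u_n\in\mathcal U_R$. Every limit point $u$ along that subsequence satisfies $u\le\max\{U_\mu,U_\nu\}$ everywhere, with equality almost everywhere on $\{U_\mu\ne U_\nu\}$.
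\item Let $W$ be a domain which contains a neighborhood of infinity and is disjoint from $\supp\mu$. If $u\in\mathcal U_R$ and $u\le U_\mu$ on $W$, then $u=U_\mu$ on $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Compactness follows from the first fact above, since both defining inequalities pass to limits. The mass of $\frac1{2\pi}\Delta u$ is $\lim_{r\to\infty}m(u,r)/\log r=1$. Distributional convergence of probability measures to a probability measure is weak convergence, so the map is continuous. The defining inequalities give $m(|u-\log r|,r)\le2R/r$. If two functions in $\bigcup_R\mathcal U_R$ have the same Laplacian, their difference is therefore a harmonic function $H$ with $m(|H|,r)\to0$. The Poisson formula gives $H=0$. This proves injectivity and the last assertion. A continuous injection of a compact space into a metric space is a homeomorphism onto its image.

(b) The polynomial $(p_n+q_n)/2$ is monic and bounded by $(|z|+R)^n$, so $u_n\in\mathcal U_R$. By (a), along a further subsequence the functions $\frac1n\log|p_n|$, $\frac1n\log|q_n|$ and $u_n$ converge almost everywhere to $U_\mu$, $U_\nu$ and $u$. The triangle inequality gives both claims almost everywhere. An inequality between subharmonic functions which holds almost everywhere holds everywhere.

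(c) The function $u-U_\mu$ is subharmonic and nonpositive on $W$. Its mean over a large circle is nonnegative, so it attains the value $0$ in $W$. The maximum principle completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGL} M.~Aizenman, S.~Goldstein and J.~L. Lebowitz, Bounded fluctuations and translation symmetry breaking in one-dimensional particle systems, \emph{J. Stat. Phys.} 103 (2001), 601--618.

\bibitem{Fulton} W.~Fulton, Eigenvalues, invariant factors, highest weights, and Schubert calculus, \emph{Bull. Amer. Math. Soc.} 37 (2000), 209--249.

\bibitem{Gamelin} T.~W. Gamelin, \emph{Uniform Algebras}, Prentice-Hall, 1969.

\bibitem{GP} S.~Ghosh and Y.~Peres, Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues, \emph{Duke Math. J.} 166 (2017), 1789--1858.

\bibitem{GT} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.

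\bibitem{Hormander} L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem{KMO} I.~Kraus, M.~Michelen and S.~O'Rourke, Sums of random polynomials with differing degrees, arXiv:2110.08623.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{OR} S.~O'Rourke and T.~R. Reddy, Sums of random polynomials with independent roots, \emph{J. Math. Anal. Appl.} 495 (2021), 124719; arXiv:1909.07939.

\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{Sakai} M.~Sakai, \emph{Quadrature Domains}, Lecture Notes in Mathematics 934, Springer, 1982.

\bibitem{Sodin} M.~Sodin, Value distribution of sequences of rational functions, in \emph{Entire and Subharmonic Functions}, Adv. Soviet Math. 11, Amer. Math. Soc., 1992, 7--20.

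\end{thebibliography}

\end{document}
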